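# Quantile Residual Lifetime Regression for Multivariate Failure Time Data under Self-Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal quantile residual lifetime (QRL) regression treats within-cluster dependence as a nuisance and requires censoring to be independent of failure. We show that the dependence can replace this requirement. Each censoring time may depend in an unspecified way on its own failure time and on the covariates, but not otherwise on the other cluster member. The copula of the residual lifetimes is unknown but free of covariates.

When every failure has a positive probability of being observed, the QRL coefficient curve is identified up to a relabelling of the quantile levels, provided the copula density has no monotone symmetry. This condition is also necessary for identification under all such censoring mechanisms. We prove that it holds for every continuous, strictly totally positive copula density, and hence for every nondegenerate shared frailty model.

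In a location–scale model we construct a root-$n$ asymptotically normal estimator of the covariate effects from finite follow-up. It requires smooth dependence without local affine symmetry, and a design in which the members are linked through discrete covariates and at most one continuous covariate. It requires no censoring model and no completeness condition. In contrast, the intercept cannot be estimated locally uniformly faster than $1/\log n$ at analytic error laws.

## 1. Introduction

Paired organs, twins and patients treated at one centre give rise to correlated failure times. For those still event-free at a landmark $t_0$, QRL regression describes how covariates change the time that remains (Jung et al., 2009; Li et al., 2016). Yu, Xiang and Jeong (2025) developed a marginal version that leaves the within-cluster dependence unspecified. Their equations weight each observed failure by a Kaplan–Meier estimate of the censoring distribution, and their discussion points out that the independence assumption behind these weights may need checking.

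The most troublesome violation is dropout caused by the approaching event. Data on single individuals cannot detect it (Tsiatis, 1975), and it can conceal an effect of either sign. Existing responses are of three kinds.

The first gives bounds (Peterson, 1976), which can shrink to a point when some covariate values are effectively free of censoring (Khan and Tamer, 2009). The second restricts the joint law of failure and censoring, through a copula, a frailty, or a regression structure for both times (Heckman and Honoré, 1989; Zheng and Klein, 1995; Huang and Wolfe, 2002; Czado and Van Keilegom, 2023; Tedesco, 2026). The third uses auxiliary variables, such as proxies (Ying, 2022) or shadow variables (D'Haultfœuille, 2010).

The closest work belongs to the third kind and concerns missing data. In the self-censoring model, whether an outcome is missing depends on that outcome but not on the others (Brown, 1990; Y. Li et al., 2023). Nonparametric identification in this literature rests on completeness of a conditional expectation operator. Root-$n$ estimation rests on parametric components (Tang et al., 2003; Zhao and Ma, 2022; Y. Li et al., 2023) or on the target lying in the range of that operator (W. Li et al., 2023).

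We show that covariate effects can be recovered without any of these, provided the copula does not vary with the covariates. Under self-censoring, the joint density of two observed failures divided by the product of their separate densities is unaffected by censoring. This ratio is the copula density evaluated at the ranks of the two failure times. Covariates move the ratio along the time axes, and the displacement is the regression effect.

The displacement is unique exactly when the copula density has no monotone symmetry. We prove that strict total positivity excludes every such symmetry. We then estimate location and scale effects at rate $n^{-1/2}$, under the smoothness and design conditions of Section 3.2. This rate is attained even in cases where the marginal distribution itself is not identified.

Several tools are borrowed. The invariance of odds ratios under separable selection is classical (see Liang and Qin, 2000). Classifying true against artificial pairs is the device of Hyvärinen and Morioka (2017). The fitting steps follow Ichimura (1993) and Donald and Newey (1994).

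Section 2 gives the model and the estimator, and Section 3 states the theorems. Section 4 works through an example, Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. Methodology

### 2.1 Data and model

There are $n$ independent and identically distributed clusters. Two members per cluster suffice, and in larger clusters any fixed pair may be used. All distributions refer to clusters whose two members are event-free and under observation at $t_0$. For $t_0=0$ this is the whole population.

Member $j=1,2$ has failure time $T_j>t_0$ and censoring time $C_j\ge t_0$. We observe $Y_j=\min(T_j,C_j)$, $\Delta_j=I(T_j\le C_j)$ and the covariates $\mathbf X$ of the cluster. Let $Z_j=\log(T_j-t_0)$, with distribution function $F_j(\cdot\mid\mathbf x)$.

**Condition 1 (self-censoring).** Given $(T_1,T_2,\mathbf X)$, the times $C_1$ and $C_2$ are independent, and the law of $C_j$ depends on $(T_1,T_2)$ only through $T_j$.

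The independent censoring of Yu et al. (2025) is a special case. Write
$$\pi_j(z,\mathbf x)=\Pr(\Delta_j=1\mid Z_j=z,\mathbf X=\mathbf x).$$

**Condition 2 (covariate-free copula).** Each $F_j(\cdot\mid\mathbf x)$ has a density $f_j(\cdot\mid\mathbf x)$ that is positive on $\mathbb R$. The vector $\{F_1(Z_1\mid\mathbf X),F_2(Z_2\mid\mathbf X)\}$ is independent of $\mathbf X$, and its density $c$ is continuous and positive on $(0,1)^2$.

The density $c$ is unknown. The copula is free of covariates in the usual shared frailty models and in all the simulation designs of Yu et al. (2025).

Let $X_j\in\mathbb R^d$ be the regressors of member $j$, without an intercept. The linear QRL model is
$$F_j^{-1}(\tau\mid\mathbf X)=(1,X_j^T)\,\alpha_j(\tau),\qquad 0<\tau<1. \tag{1}$$
For estimation we use its location–scale form
$$Z_j=X_j^T\beta+(1+X_j^T\gamma)e_j,\qquad (e_1,e_2)\ \text{independent of }\mathbf X, \tag{2}$$
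where the error density $f$ and its margins $f_1,f_2$ are unknown.

If $q_\tau$ is the $\tau$th quantile of $e_j$, then the intercept in (1) is $q_\tau$ and the slope is $\beta+\gamma q_\tau$. Thus $\theta=(\beta^T,\gamma^T)^T$ gives the covariate effect at every value of the baseline log residual lifetime. When $\gamma=0$, $\beta$ is the QRL slope at every level.

### 2.2 Estimation procedure

Given $\mathbf X=\mathbf x$, let $s_j$ be the subdensity of $Z_j$ on $\{\Delta_j=1\}$, and let $s_{12}$ be that of $(Z_1,Z_2)$ on $\{\Delta_1=\Delta_2=1\}$. These are determined by the law of the observed data. Condition 1 gives $s_j=\pi_jf_j(\cdot\mid\mathbf x)$, and it makes $s_{12}$ equal to $\pi_1\pi_2$ times the joint density of $(Z_1,Z_2)$. Hence, almost everywhere on $\{s_1s_2>0\}$,
$$\frac{s_{12}(z_1,z_2\mid\mathbf x)}{s_1(z_1\mid\mathbf x)\,s_2(z_2\mid\mathbf x)}=c\{F_1(z_1\mid\mathbf x),F_2(z_2\mid\mathbf x)\}. \tag{3}$$

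Under (2), let $A_{\theta,\mathbf x}$ be the map $(e_1,e_2)\mapsto(z_1,z_2)$, and let $r_\theta(z,\mathbf x)=A_{\theta,\mathbf x}^{-1}z$ be the pair of residuals. Put
$$D=\frac{f}{f_1f_2},\qquad p=\frac{D}{1+D}.$$
The right side of (3) is $D\{r_{\theta_0}(z,\mathbf x)\}$, where $\theta_0$ is the true value. We estimate $\theta_0$ by comparing true pairs with artificial independent pairs.

Suppose that $\mathbf X=(S,W_1,W_2)$, where $S$ is shared and $W_j$ belongs to member $j$, and that $X_j=x_j(S,W_j)$ for known functions $x_j$. Divide the support of $S$ into cells. These are single values if $S$ is discrete, and intervals of length between $n^{-2/3}/2$ and $n^{-2/3}$ otherwise. Fix a window $\mathcal Z=[z_-,z_+]^2$ and a parameter set $\Theta$. Let $\mathcal E$ be a closed square containing $r_\theta(z,\mathbf x)$ for all $\theta\in\Theta$, $z\in\mathcal Z$ and $\mathbf x$. Put $M=\lfloor n/4\rfloor$.

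*Step 1.* For each of the first $2M$ clusters, toss a fair coin $L_k\in\{0,1\}$. If $L_k=1$, leave the cluster unchanged. If $L_k=0$, replace its $(Y_2,\Delta_2,W_2)$ by those of a donor and recompute $X_2$. The donor is the next unused cluster in the same cell among the remaining $n-2M$.

Set $R_k=1$ if both failures in the resulting record are observed and their log residual times $z_k$ lie in $\mathcal Z$. Set $R_k=0$ otherwise, or if no donor is left. Only records with $R_k=1$ are used below.

*Step 2.* Using records $k\le M$, minimize
$$\sum_k R_k\big[L_k-\bar p\{r_\theta(z_k,\mathbf x_k)\}\big]^2$$
to within $1/n$. The minimum is over $\theta\in\Theta$ and functions $\bar p:\mathcal E\to[0,1]$ with $C^3$ norm at most $\log n$. Call the result $(\widetilde\theta,\widetilde p)$.

*Step 3.* For records $M<k\le2M$, put
$$\widetilde e_k=r_{\widetilde\theta}(z_k,\mathbf x_k),\qquad \widetilde V_k=\partial_\theta\,\widetilde p\{r_\theta(z_k,\mathbf x_k)\}\big|_{\theta=\widetilde\theta}.$$
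Cut $\mathcal E$ into $\lceil n^{1/5}\rceil^2$ equal squares. Regress $\widetilde V_k$ by least squares on the functions of $\widetilde e_k$ that are quadratic on each square, and let $\widehat U_k$ be the residual. With sums over the retained records of this step, define
$$\widehat\theta=\widetilde\theta+\Big(\sum\widehat U_k\widehat U_k^T\Big)^{-1}\sum\widehat U_kL_k. \tag{4}$$

The probabilities $\pi_j$ are never estimated.

## 3. Identification, Asymptotic Properties and Inference

### 3.1 Identification

A *relabelling* is a distribution function on $(0,1)$ with an almost everywhere positive density. Relabellings form a group under composition and preserve null sets. A *symmetry* of $c$ is a pair of relabellings $(h_1,h_2)$ such that
$$c\{h_1(u),h_2(v)\}=c(u,v)\quad\text{for all }u,v.$$
We call $c$ *rigid* if its only symmetry is the identity. For the independence copula, every pair is a symmetry.

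**Theorem 1 (Identification).** *In (i) and (iii), let two specifications satisfy Conditions 1–2 and give the same law of the observed data. Mark the second by a star.*

*(i) Suppose that $c$ is rigid and $\pi_1,\pi_2$ are positive everywhere. Then there are relabellings $g_1,g_2$, free of $\mathbf x$, such that*
$$F_j^*(\cdot\mid\mathbf x)=g_j\{F_j(\cdot\mid\mathbf x)\}\quad\text{for almost every }\mathbf x.$$
*If both specifications obey (1) and $\operatorname{Var}(X_j)$ is nonsingular, then $\alpha_j^*\{g_j(\tau)\}=\alpha_j(\tau)$ for every $\tau$.*

*(ii) If $c$ is not rigid, the conclusion of (i) fails for some pair of specifications with copula density $c$, one binary covariate and positive $\pi_1,\pi_2$.*

*(iii) Suppose that $c$ comes from a shared frailty that is positive, nondegenerate and of finite mean. Suppose only that $\pi_1,\pi_2>0$ for $z<z_+$. Then, for almost all $\mathbf x,\mathbf x'$ and all $z,z'<z_+$,*
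$$F_j(z\mid\mathbf x)=F_j(z'\mid\mathbf x')\iff F_j^*(z\mid\mathbf x)=F_j^*(z'\mid\mathbf x').$$

Thus the data determine which residual lifetime under $\mathbf x'$ has the same rank as a given residual lifetime under $\mathbf x$. This is the shift function of Doksum (1974). In particular, under (i) the data determine whether a coefficient vanishes, whether it changes sign, and its value if it is constant in $\tau$.

The density $c$ is *strictly totally positive of order two* (TP$_2$) if
$$c(u,v)\,c(u',v')>c(u,v')\,c(u',v)\qquad(u<u',\ v<v'). \tag{5}$$

**Theorem 2 (Rigidity).** *Every continuous positive copula density satisfying (5), or the reverse strict inequality, is rigid.*

**Remark 1.** Let $\phi$ be the Laplace transform of a positive nondegenerate frailty. Then
$$c(u,v)=\frac{\phi''(a+b)}{\phi'(a)\phi'(b)},\qquad a=\phi^{-1}(1-u),\quad b=\phi^{-1}(1-v). \tag{6}$$
Since $\phi''$ is strictly log-convex, (5) holds. Theorem 2 also covers the Clayton copulas with positive parameter. It covers the Frank, Gaussian and Farlie–Gumbel–Morgenstern (FGM) copulas other than independence. The FGM density $1+\kappa(2u-1)(2v-1)$ has rank two, so completeness fails for it.

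### 3.2 Asymptotic normality and inference

**Condition 3 (design).** The variables $S,W_1,W_2$ are independent. The $X_j$ are bounded, $\operatorname{Var}(X_1)$ is nonsingular, and $\pi_j$ depends on $\mathbf X$ only through $(S,W_j)$. In addition, one of the following holds:

(a) $S$ takes finitely many values;

(b) $S$ is supported on a finite union of compact real intervals, where its density is bounded away from zero, and $x_2$ and $\pi_2$ are uniformly Lipschitz in $S$.

Case (a) includes all designs with finitely many covariate values. Case (b) allows one continuous shared covariate together with discrete ones, coded by separate intervals.

**Condition 4 (follow-up).** The set $\Theta$ is compact and convex and contains $\theta_0$. The scales $1+X_j^T\gamma$ are positive and bounded away from zero on $\Theta$. The $\pi_j$ are bounded away from zero on $[z_-,z_+]$. There is a nonempty open set $\mathcal E_0$ with $A_{\theta,\mathbf x}\mathcal E_0\subset\mathcal Z$ for all $\theta\in\Theta$ and all $\mathbf x$.

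For any end of follow-up $z_+$, such a set $\mathcal E_0$ exists once $z_-$ is small enough.

**Condition 5 (dependence).** The margins $f_1,f_2$ are positive and $C^1$, and $D$ is $C^3$. Neither of the following identities holds on a nonempty open set:

(a) $D(a_1+b_1e_1,a_2+b_2e_2)=D(e_1,e_2)$, with $b_1,b_2>0$ and the map different from the identity;

(b) $(a_1+b_1e_1)\partial_1D+(a_2+b_2e_2)\partial_2D=0$, with coefficients not all zero.

**Lemma 1.** *If $f_1,f_2$ are positive and $C^1$, $D$ is real analytic on $\mathbb R^2$ and $c$ is rigid, then Condition 5 holds.*

Lemma 1 applies to every copula in Remark 1, combined with normal, logistic or extreme value margins.

To state the limit law, consider an ideal record $(L,R,z,\mathbf x)$ in which the donor has exactly the same $S$ as the recipient. On $\{R=1\}$ put
$$e=r_{\theta_0}(z,\mathbf x),\qquad V=\partial_\theta\, p\{r_\theta(z,\mathbf x)\}\big|_{\theta=\theta_0},\qquad U=V-E(V\mid e,R=1).$$
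Let $\Lambda=E(RUU^T)$ and $\Sigma=E[R\,p(e)\{1-p(e)\}UU^T]$.

**Theorem 3 (Asymptotic normality).** *Under model (2) and Conditions 1–5, $\Lambda$ and $\Sigma$ are positive definite and*
$$M^{1/2}(\widehat\theta-\theta_0)\xrightarrow{d}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}).$$
*The matrices*
$$\widehat\Lambda=M^{-1}\sum\widehat U_k\widehat U_k^T,\qquad \widehat\Sigma=M^{-1}\sum\widetilde p(\widetilde e_k)\{1-\widetilde p(\widetilde e_k)\}\widehat U_k\widehat U_k^T$$
*are consistent. Hence the Wald statistic $M(\widehat\theta-\theta_0)^T\widehat\Lambda\widehat\Sigma^{-1}\widehat\Lambda(\widehat\theta-\theta_0)$ converges in law to $\chi^2_{2d}$.*

The functions $\pi_j$ need only be measurable in time, and they may vanish outside the window.

### 3.3 The quantile levels

Theorem 1 leaves the labels $\tau$ undetermined, and Theorem 3 does not estimate the intercept $q_\tau$. The next result shows that these omissions are inherent in the problem.

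**Theorem 4.** *Let $P$ obey (2), with bounded regressors and with scales bounded away from zero. Let $f$ be symmetric, and let $f$ and $f_1$ be continuous and positive. Under $P$, let the censoring times be independent and identically distributed, independent of all else, with $\Pr(C_j\le t_0+\delta)>0$ for every $\delta>0$. Fix $\tau\in(0,1)$.*

*(i) Suppose that $s\mapsto f(s,\cdot)/f_1(s)$ is real analytic at $q_\tau$ as a map into $L^1(\mathbb R)$. Then there are specifications $P_n$ such that the total variation distance between the laws of $n$ observed clusters under $P_n$ and $P$ tends to zero, while*
$$\liminf_{n\to\infty}\ (\log n)\,|q_\tau(P_n)-q_\tau(P)|>0.$$

*(ii) If the copula is FGM, there is a specification with the same observed law as $P$ and a different $q_\tau$.*

*In both cases the alternatives satisfy Conditions 1–2 and model (2) with the same $\theta$. Their error densities are symmetric and have the same odds ratios as $f$. Their observation probabilities are at least half of those under $P$.*

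The assumption in (i) holds, for example, for bivariate normal errors. No estimator of $q_\tau$ can then have error $o_p(1/\log n)$ under both $P$ and $P_n$. When $\gamma\ne0$, the same is true of the slope $\beta+\gamma q_\tau$ at a named level $\tau$.

## 4. An illustrative example

Take $t_0=0$ and a binary cluster-level covariate $x$. Let $T_j$ be exponential with rate $\lambda_x\in[1,4)$, so that the slope is $\beta=\log(\lambda_0/\lambda_1)$ at every quantile level.

Let a failure at time $t$ be observed with probability $e^{-4t}/(\lambda_xe^{-\lambda_xt})$. The unobserved failures then have tail mass $e^{-\lambda_xt}-e^{-4t}/4$, which exceeds $3e^{-4t}/4$ for $t>0$. A quantile coupling therefore assigns them censoring times $C_j<T_j$ with subdensity $3e^{-4t}$.

In both groups, the data of a single member have exactly the law produced by independent exponential failure and censoring times with rates 1 and 3. A marginal analysis under independent censoring thus has limiting slope zero. The true slope can be anywhere in $(-\log4,\log4)$.

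Now let the members share a gamma frailty of variance $\vartheta$. As the second failure time tends to zero, the observable ratio (3) tends to
$$(1+\vartheta)\exp(-\vartheta\lambda_xt),$$
where $t$ is the first failure time. The curves for the two groups differ by the time-scale factor $e^\beta$. The estimator (4) recovers this factor without knowing that the frailty is gamma or that the margins are exponential.

## 5. Discussion

Within-cluster dependence carries information about covariate effects that survives censoring triggered by the event itself. Theorems 1 and 2 say when this information is sufficient. Theorems 3 and 4 separate the location and scale effects, which can be estimated at the parametric rate, from the quantile levels, which in general cannot.

Our assumptions and those of Yu et al. (2025) are not nested. We allow much more general censoring, but we require a covariate-free copula and, for estimation, model (2). At a positive landmark we also condition on both members being at risk.

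Condition 1 excludes censoring driven directly by a shared frailty. It also excludes a single random dropout time common to both members, as in the Framingham analysis of Yu et al. An independent administrative closing time that is recorded for every cluster can be handled by keeping the clusters whose closing time lies beyond the window.

The estimator (4) uses randomization and sample splitting, and we claim no efficiency for it. We have not studied its finite-sample behaviour, and it should be expected to be imprecise when the dependence is weak. Efficient estimation, and designs with several continuous shared covariates, remain open.

## Appendix: Technical Proofs

### Proof of Theorem 1

(i) Both specifications give the same left side in (3), and $s_1s_2>0$ almost everywhere. By continuity, for almost every $\mathbf x$,
$$c\{F_1(z_1\mid\mathbf x),F_2(z_2\mid\mathbf x)\}=c^*\{F_1^*(z_1\mid\mathbf x),F_2^*(z_2\mid\mathbf x)\} \tag{A.1}$$
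for all $z_1,z_2$.

Put $g_{j\mathbf x}=F_j^*(\cdot\mid\mathbf x)\circ F_j^{-1}(\cdot\mid\mathbf x)$, which is a relabelling. Then (A.1) reads $c(u,v)=c^*\{g_{1\mathbf x}(u),g_{2\mathbf x}(v)\}$. For two such values $\mathbf x,\mathbf x'$, the maps $g_{j\mathbf x'}^{-1}\circ g_{j\mathbf x}$, $j=1,2$, form a symmetry of $c$. Rigidity gives $g_{j\mathbf x}=g_{j\mathbf x'}$, and we call this common map $g_j$.

Under (1) it follows that $(1,X_j^T)[\alpha_j^*\{g_j(\tau)\}-\alpha_j(\tau)]=0$ almost surely. This proves the last assertion.

(ii) Let $(h_1,h_2)$ be a nontrivial symmetry. Take a binary cluster-level covariate and any margins $F_j$ with positive densities. Put
$$c^*=c,\qquad F_j^*(\cdot\mid0)=F_j(\cdot\mid0),\qquad F_j^*(\cdot\mid1)=h_j\circ F_j(\cdot\mid1).$$
Then (A.1) holds. Both specifications obey (1), because the covariate is binary.

For each covariate value let $s_j=\min(f_j,f_j^*)$. In the first specification let $C_j=\infty$ with probability $s_j/f_j$, evaluated at $Z_j$, and let $C_j=t_0$ otherwise. In the second use $s_j/f_j^*$.

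The two specifications share $s_1$ and $s_2$. By (3) and (A.1) they also share $s_{12}$. Since all censoring occurs at $t_0$, these three functions determine the observed law. Yet the conclusion of (i) would force each $g_j$ to equal both the identity and $h_j$.

(iii) Now (A.1) holds for $z_1,z_2<z_+$. By symmetry it suffices to treat $j=2$. If $\xi$ is the frailty, (6) gives, locally uniformly in $v$,
$$c(0+,v)=\frac{E(\xi^2e^{-b\xi})}{E(\xi)\,E(\xi e^{-b\xi})},\qquad b=\phi^{-1}(1-v).$$
Its derivative in $b$ is a negative multiple of the variance of a nondegenerate tilted law. Hence $c(0+,\cdot)$ is one-to-one.

Suppose that $F_2^*(z\mid\mathbf x)=F_2^*(z'\mid\mathbf x')$. Let $z_1,z_1'\to-\infty$ subject to $F_1^*(z_1\mid\mathbf x)=F_1^*(z_1'\mid\mathbf x')$. Then (A.1) gives
$$c\{0+,F_2(z\mid\mathbf x)\}=c\{0+,F_2(z'\mid\mathbf x')\},$$
so $F_2(z\mid\mathbf x)=F_2(z'\mid\mathbf x')$.

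If instead $F_2^*(z\mid\mathbf x)<F_2^*(z'\mid\mathbf x')$, choose $z''<z'$ with $F_2^*(z\mid\mathbf x)=F_2^*(z''\mid\mathbf x')$. By the case just treated, $F_2(z\mid\mathbf x)=F_2(z''\mid\mathbf x')<F_2(z'\mid\mathbf x')$. The opposite inequality is handled in the same way. ∎

### Proof of Theorem 2

Replacing $v$ by $1-v$ reduces the reverse inequality to (5). Let $(h_1,h_2)$ be a symmetry, and write $h_j^k$ for its iterates. Since $h_1$ preserves null sets, almost every $u$ satisfies
$$\int_0^1c(u,h_2^kv)\,dv=\int_0^1c(h_1^{-k}u,v)\,dv=1\quad\text{for all }k\in\mathbb Z. \tag{A.2}$$

*Step 1: both maps have a fixed point in $(0,1)$.* Suppose that $h_2$ has none. After inverting the symmetry if necessary, $h_2^kv\to1$ for every $v$. Fix $w\in(0,1)$ and put
$$a_k(u)=\int_0^1c(u,h_2^kv)\,I(h_2^kv\le w)\,dv.$$
By Fubini's theorem, $\int a_k(u)\,du=h_2^{-k}(w)\to0$. Thus $a_k\to0$ almost everywhere along a subsequence.

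For $u<u'$, the ratio $c(u',\cdot)/c(u,\cdot)$ is increasing by (5). Hence (A.2) gives, for almost all $u<u'$,
$$1\ \ge\ \int_0^1c(u',h_2^kv)\,I(h_2^kv>w)\,dv\ \ge\ \frac{c(u',w)}{c(u,w)}\{1-a_k(u)\}.$$
Therefore $c(u',w)\le c(u,w)$. By continuity this holds for all $u<u'$, and $w$ was arbitrary.

Almost all the functions $c(u,\cdot)$ have integral one. Being ordered and continuous, they coincide, which contradicts (5). So $h_2$ has a fixed point $v_0$. Exchanging the coordinates shows that $h_1$ has a fixed point $u_0$.

*Step 2: both maps are the identity.* Suppose that $h_2$ is not. After reflecting both coordinates and inverting the symmetry if necessary, there is $v_1>v_0$ with $h_2v_1>v_1$. On the quadrant $u>u_0$, $v>v_0$, define
$$\rho(u,v)=\log\frac{c(u,v)\,c(u_0,v_0)}{c(u,v_0)\,c(u_0,v)}.$$
The quadrant and $\rho$ are invariant under $(h_1,h_2)$. By (5), $\rho$ is strictly increasing in each argument.

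From $\rho(h_1u,h_2v_1)=\rho(u,v_1)$ we get $h_1u<u$ for every $u>u_0$. The same reasoning then gives $h_2v>v$ for every $v>v_0$. Hence $h_2^{-k}v\downarrow v_0$, and
$$c(u_0,v)=c(u_0,h_2^{-k}v)\to c(u_0,v_0).$$
So $c(u_0,\cdot)$ is constant on $[v_0,1)$, and $c(u,v)=c(u,v_0)e^{\rho(u,v)}$ on the quadrant.

Fix $u>u_0$ satisfying (A.2), and let $u'=h_1^{-1}u>u$. For $v>v_0$ and $k\ge0$, invariance and (5) give
$$\rho(u,h_2^{k+1}v)-\rho(u,h_2^kv)=\rho(u',h_2^kv)-\rho(u,h_2^kv)\ \ge\ \rho(u',v)-\rho(u,v)>0.$$
Thus $c(u,h_2^kv)\to\infty$ for every $v>v_0$. By Fatou's lemma this contradicts (A.2). Hence $h_2$ is the identity, and by exchanging coordinates so is $h_1$. ∎

### Proof of Lemma 1

By analyticity, an identity in Condition 5 that holds on an open set holds on $\mathbb R^2$. In case (a), conjugating the affine map by the marginal distribution functions gives a symmetry of $c$. So the map is the identity.

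In case (b), the flow of the vector field preserves $D$ and consists of increasing coordinatewise affine maps. By case (a) the flow is trivial, so the field is zero. ∎

### Proof of Theorem 3

Below, $K$ denotes finite positive constants, and $\eta>0$ is arbitrarily small.

*Step 1: reduction to binary regression.* Every cell has probability $b\ge n^{-2/3}/K$. Its demand for donors is binomial with mean at most $nb/4$, and its supply is binomial with mean at least $nb/2$. By Chernoff's inequality and a union bound, no cell runs out of donors with probability tending to one. Under Condition 3(a), the records then coincide with independent ideal records.

Under Condition 3(b), condition on the recipients, the coins and the covariates of all possible donors. The procedure uses a donor's outcome only through a reduced variable. This equals $Z_2$ if the failure is observed in $[z_-,z_+]$, and is blank otherwise.

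The subdensity of the reduced variable on the window, and the probability of a blank, are bounded away from zero and Lipschitz in $S$. Replacing the donor's $S$ by the recipient's therefore changes its law by at most $Kn^{-4/3}$ in squared Hellinger distance. The sum over donors is $O(n^{-1/3})$. Moreover, donors are chosen through $S$ alone, so their $W_2$ values are independent draws from the law of $W_2$.

In both cases we may thus assume that the records are independent and ideal. In an ideal record, $\mathbf x$ has the law $P_{\mathbf X}$ whatever the value of $L$. On $\{R=1\}$, the density of $(L,z)$ given $\mathbf x$ is $s_{12}/2$ for $L=1$ and $s_1s_2/2$ for $L=0$. By (3),
$$\Pr(L=1\mid R=1,z,\mathbf x)=p\{r_{\theta_0}(z,\mathbf x)\}. \tag{A.3}$$
The design density $(s_{12}+s_1s_2)/2$ lies between two positive constants on $\mathcal Z$.

*Step 2: separation.* Put $g_{\theta,\mathbf x}=A_{\theta_0,\mathbf x}^{-1}A_{\theta,\mathbf x}$. With $\mathbf X'$ an independent copy of $\mathbf X$, define
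$$\Psi(\theta)=E\int_{\mathcal E_0}\{p(g_{\theta,\mathbf X}e)-p(g_{\theta,\mathbf X'}e)\}^2\,de.$$
This function is continuous. If $\Psi(\theta)=0$, Condition 5(a) shows that $g_{\theta,\mathbf X}$ is almost surely constant. Write its first coordinate as $a+be_1$. Then
$$1+X_1^T\gamma=b(1+X_1^T\gamma_0),\qquad X_1^T\beta=X_1^T\beta_0+a(1+X_1^T\gamma_0).$$
Since $\operatorname{Var}(X_1)$ is nonsingular, $b=1$, $a=0$ and $\theta=\theta_0$.

For a direction $\dot\theta=(\dot\beta^T,\dot\gamma^T)^T$,
$$\dot\theta^TV(e,\mathbf x)=-\sum_{j=1}^2\frac{x_j^T\dot\beta+(x_j^T\dot\gamma)e_j}{1+x_j^T\gamma_0}\,\partial_jp(e).$$
A Taylor expansion gives
$$\Psi(\theta)=2(\theta-\theta_0)^TB(\theta-\theta_0)+o(|\theta-\theta_0|^2),\qquad B=\int_{\mathcal E_0}\operatorname{Var}\{V(e,\mathbf X)\}\,de.$$

Suppose that $\dot\theta^TB\dot\theta=0$. Condition 5(b) then shows that $X_1^T\dot\beta$ and $X_1^T\dot\gamma$ are constant multiples of $1+X_1^T\gamma_0$. This forces $\dot\theta=0$. So $B$ is positive definite, and compactness gives
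$$\Psi(\theta)\ge|\theta-\theta_0|^2/K\qquad(\theta\in\Theta). \tag{A.4}$$

The lower bound on the design density gives $\dot\theta^T\Lambda\dot\theta\ge\dot\theta^TB\dot\theta/K$. Since $p(1-p)$ is bounded away from zero on $\mathcal E$, both $\Lambda$ and $\Sigma$ are positive definite.

*Step 3: the preliminary estimator.* We use the following least squares bound (van der Vaart and Wellner, 1996, Theorem 3.4.1 and Lemma 3.4.2). Suppose that the responses are bounded, and that the regression function belongs to a uniformly bounded class whose entropy in the supremum norm is at most $(K_n/\epsilon)^{2/3}$, with $K_n\ge1$. Then the $L^2$ error is $O_p(K_n^{1/4}n^{-3/8})$.

By their Theorem 2.7.1, the class used to define $(\widetilde\theta,\widetilde p)$ satisfies this with $K_n=K\log n$. It contains (A.3) for large $n$. Put
$$d_{\mathbf x}(z)=\widetilde p\{r_{\widetilde\theta}(z,\mathbf x)\}-p\{r_{\theta_0}(z,\mathbf x)\},$$
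and let $\|\cdot\|$ be the norm of $L^2(dz\,dP_{\mathbf X})$ with $z\in\mathcal Z$. We obtain $\|d\|=O_p(n^{-3/8+\eta})$.

Add and subtract $\widetilde p(e)$ inside the square defining $\Psi(\widetilde\theta)$, and substitute $z=A_{\widetilde\theta,\mathbf x}e$. This gives $\Psi(\widetilde\theta)\le K\|d\|^2$. By (A.4),
$$\delta:=\theta_0-\widetilde\theta=O_p(n^{-3/8+\eta}). \tag{A.5}$$

On the square $\mathcal Z$, Sobolev interpolation gives $\|d_{\mathbf x}\|_{H^1}\le K\|d_{\mathbf x}\|_{L^2}^{2/3}\|d_{\mathbf x}\|_{H^3}^{1/3}$, and $\|d_{\mathbf x}\|_{H^3}\le K\log n$. By Jensen's inequality, $\|\nabla_zd\|=O_p(n^{-1/4+\eta})$.

For any smooth $\bar p$, the $\theta$-derivative of $\bar p(r_\theta)$ is
$$-\sum_j\big(x_j^T,\ r_{\theta,j}\,x_j^T\big)^T\,\partial_{z_j}\{\bar p(r_\theta)\}.$$
Consequently
$$\|\widetilde V-V\|\le K(\|\nabla_zd\|+|\delta|)=O_p(n^{-1/4+\eta}). \tag{A.6}$$

Write $\|a\|_M^2=M^{-1}\sum_{M<k\le2M}R_k|a_k|^2$. These records are independent of $(\widetilde\theta,\widetilde p)$. By Markov's inequality, the rates for $d$ and $\widetilde V-V$ also hold in $\|\cdot\|_M$.

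*Step 4: the residuals.* We show that
$$\|\widehat U-U\|_M=o_p(1). \tag{A.7}$$
Let $H$ be the empirical projection onto the piecewise quadratic functions of $\widetilde e_k$. Its rank is $O(n^{2/5})$. With $\mu(e)=E(V\mid e,R=1)$,
$$\widehat U-U=(I-H)(\widetilde V-V)+(I-H)\mu(e)-HU.$$
The first term is $o_p(1)$ by (A.6).

For the second term, approximate $\mu$ to within $\epsilon$, in $L^2$ of the design law, by a Lipschitz function $\mu_\epsilon$. Since $|e_k-\widetilde e_k|\le K|\delta|$, the values $\mu_\epsilon(e_k)$ are uniformly within $o_p(1)$ of a function of $\widetilde e_k$ that is constant on each square. Hence $\|(I-H)\mu(e)\|_M\le\epsilon+o_p(1)$ for every $\epsilon>0$.

For the third term, let $w(e,\mathbf x)$ be the density of $(e,\mathbf x)$ on $\{R=1\}$ with respect to $de\,dP_{\mathbf X}$. Put $u=Uw$, extended by zero. Then $\int u(e,\mathbf x)\,dP_{\mathbf X}=0$ for almost every $e$. For fixed $\theta$ we have $e=g_{\theta,\mathbf x}r_\theta$, so
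$$E\{R\,|E(U\mid r_\theta,R=1)|\}\le\int\big\|\,u(g_{\theta,\mathbf x}\,\cdot\,,\mathbf x)\det g_{\theta,\mathbf x}-u(\cdot,\mathbf x)\big\|_{L^1}\,dP_{\mathbf X}.$$
The right side tends to zero as $\theta\to\theta_0$, by continuity of the affine action on $L^1$ and dominated convergence.

Since $U$ is bounded, $\|E(U\mid\widetilde e,R=1)\|_M=o_p(1)$, where the expectation holds $\widetilde\theta$ fixed. Given $\widetilde\theta$, all the $R_k$ and the retained $\widetilde e_k$, the variables $U_k-E(U_k\mid\widetilde e_k,R_k=1)$ are independent, centred and bounded, and $H$ is fixed. The conditional mean of the squared $\|\cdot\|_M$ norm of their projection is therefore at most $K\operatorname{rank}(H)/M\to0$. This proves (A.7).

*Step 5: the expansion.* Put $\varepsilon_k=L_k-p(e_k)$. Let $p_n$ be a piecewise quadratic Taylor approximation to $p$, with uniform error $O(n^{-3/5})$. Then
$$L_k=p_n(\widetilde e_k)+\widetilde V_k^T\delta+\varepsilon_k+\zeta_k,\qquad |\zeta_k|\le K\big(n^{-3/5}+|\delta|^2+|\widetilde V_k-V_k|\,|\delta|\big).$$
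By (A.5) and (A.6), $\|\zeta\|_M=o_p(n^{-1/2})$.

The residuals $\widehat U_k$ are orthogonal to $p_n(\widetilde e_k)$, and $\sum\widehat U_k\widetilde V_k^T=\sum\widehat U_k\widehat U_k^T$. So (4) becomes
$$M^{1/2}(\widehat\theta-\theta_0)=\widehat\Lambda^{-1}M^{-1/2}\sum\widehat U_k(\varepsilon_k+\zeta_k).$$
By (A.7), $\widehat\Lambda\to\Lambda$ in probability. The term involving $\zeta_k$ is $o_p(1)$ by the Cauchy–Schwarz inequality.

Condition on the preliminary estimator and on all the design variables. By (A.3), the retained $\varepsilon_k$ are then independent, centred and bounded. Hence $M^{-1/2}\sum(\widehat U_k-U_k)\varepsilon_k$ has conditional second moment at most $\|\widehat U-U\|_M^2=o_p(1)$. It follows that
$$M^{1/2}(\widehat\theta-\theta_0)=\Lambda^{-1}M^{-1/2}\sum_{M<k\le2M}R_kU_k\varepsilon_k+o_p(1),$$
and the central limit theorem applies.

Finally, $\widehat\Sigma\to\Sigma$ follows from (A.7), from $\|d\|_M=o_p(1)$, and from the boundedness of $U$ and $\widetilde p$. ∎

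### Proof of Theorem 4

Write $q=q_\tau$. Let $h$ be continuous, supported in $[q-1,q+1]$, and such that $\int hf_1=0$. All failure times that correspond to errors in this interval exceed $t_0+\delta$, for some $\delta>0$ free of $\mathbf x$.

Let $G$ be the censoring law, let $b=G[t_0,t_0+\delta]>0$, and let $\nu$ be $G$ conditioned on that interval. Suppose that $|h|\le b/2$. Define a new error density and a new censoring law by
$$f^*(e_1,e_2)=\frac{f(e_1,e_2)\{1+h(e_1)\}\{1+h(e_2)\}}{N_h},\qquad G^*(\cdot\mid e_j)=\frac{G+h(e_j)\nu}{1+h(e_j)},$$
where $N_h=1+E\{h(e_1)h(e_2)\}$.

Since $G\ge b\nu$, $G^*$ is a probability law. The new observation probability is $\pi_j/(1+h)$. This specification has the properties listed at the end of the theorem.

Put
$$\epsilon_h=\Big\|\int h(s)f(s,\cdot)\,ds\Big\|_{L^1},$$
so that $|N_h-1|\le\epsilon_h$. Let $Q_j(\cdot\mid e_j)$ be the law of $(Y_j,\Delta_j)$ given $e_j$ and $\mathbf x$. Then
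$$\{1+h(e_j)\}Q_j^*(\cdot\mid e_j)=Q_j(\cdot\mid e_j)+h(e_j)\bar\nu,$$
where $\bar\nu$ is the law of $(C,0)$ with $C\sim\nu$.

Multiply these identities for $j=1,2$ and integrate against $f$. The first of the four terms is the original observed law. Because $\bar\nu$ does not depend on the errors, each of the other three has total variation norm at most $\epsilon_h$. Thus the observed laws of one cluster differ by $O(\epsilon_h)$. The same expansion gives
$$\Pr{}^*(e_1\le q)=\tau+\int_{-\infty}^qhf_1+O(\epsilon_h). \tag{A.8}$$

(i) For an integer $l\ge1$, consider $\operatorname{sgn}\sin(2l\arccos s)$ on $[-1,1]$. It is orthogonal to all polynomials of degree at most $2l-2$ (DeVore and Lorentz, 1993, Chapter 3). Its integral over $[0,1]$ is
$$1+2\sum_{i=1}^{l-1}(-1)^i\cos\frac{i\pi}{2l}=(-1)^{l-1}\tan\frac{\pi}{4l}.$$
Convolve it with a sufficiently narrow smooth probability density. The result $\varphi_l$ is supported in $[-2,2]$, is bounded by one, and has the same orthogonality. It satisfies $|\int_{-\infty}^0\varphi_l|\ge1/(2l)$.

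Choose $r\le1/2$ so that the $L^1$-valued power series of $f(s,\cdot)/f_1(s)$ at $q$ has radius of convergence greater than $8r$. Put
$$h(s)=a\,\varphi_l\{(s-q)/r\}/f_1(s),$$
where $a>0$ is free of $l$ and small enough that $|h|\le b/2$. The terms of the series up to degree $2l-2$ integrate to zero against $hf_1$. Hence $\epsilon_h\le K16^{-l}$.

Take $l=\lceil\log n\rceil$. Then $n\epsilon_h\to0$, so the total variation distance between the laws of $n$ clusters tends to zero. By (A.8),
$$|\Pr{}^*(e_1\le q)-\tau|\ge \frac{ar}{2l}-O(\epsilon_h).$$
The new marginal densities are uniformly bounded near $q$. Therefore the $\tau$th quantile moves by at least a constant multiple of $1/\log n$.

(ii) Let $F_1$ be the distribution function of $e_1$. For the FGM copula, $\epsilon_h=0$ whenever $\int hf_1=\int hF_1f_1=0$. The functions $1$, $F_1$ and $I(s\le q)$ are linearly independent on $[q-1,q+1]$. So there is a small continuous $h$ that satisfies both constraints and has $\int_{-\infty}^qhf_1\ne0$. The observed law is unchanged, and (A.8) shows that the quantile moves. ∎

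## References

Brown, C. H. (1990). Protecting against nonrandomly missing data in longitudinal studies. *Biometrics* 46, 143–155.

Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. *Annals of Statistics* 2, 267–277.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* 50, 30–40.

Heckman, J. J. and Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* 76, 325–330.

Huang, X. and Wolfe, R. A. (2002). A frailty model for informative censoring. *Biometrics* 58, 510–520.

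Hyvärinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. *Proceedings of AISTATS*.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *Journal of Econometrics* 58, 71–120.

Jung, S.-H., Jeong, J.-H. and Bandos, H. (2009). Regression on quantile residual life. *Biometrics* 65, 1203–1212.

Khan, S. and Tamer, E. (2009). Inference on endogenously censored regression models using conditional moment inequalities. *Journal of Econometrics* 152, 104–119.

Li, R., Huang, X. and Cortes, J. (2016). Quantile residual life regression with longitudinal biomarker measurements for dynamic prediction. *Journal of the Royal Statistical Society C* 65, 755–773.

Li, W., Miao, W. and Tchetgen Tchetgen, E. J. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85, 913–935.

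Li, Y., Miao, W., Shpitser, I. and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79, 3203–3214.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society B* 62, 773–786.

Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proceedings of the National Academy of Sciences* 73, 11–13.

Tang, G., Little, R. J. A. and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90, 747–764.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences* 72, 20–22.

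van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Ying, A. (2022). Proximal survival analysis to handle dependent right censoring. arXiv:2208.07014.

Yu, T., Xiang, L. and Jeong, J.-H. (2025). Quantile residual lifetime regression for multivariate failure time data. *Statistica Sinica*, doi:10.5705/ss.202024.0369; arXiv:2503.00716.

Zhao, J. and Ma, Y. (2022). A versatile estimation procedure without estimating the nonignorable missingness mechanism. *Journal of the American Statistical Association* 117, 1916–1930.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.
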